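# NASH-GAP PRESERVATION BY BEST REPRESENTATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A symmetric Markov game can be reduced to orbits of states, or to one policy shared by its agents. Anonymous (2026) showed that these reductions leave the Nash gap unchanged, even though a deviating agent may break the symmetry. That proof, like the classical single-agent proofs, constructs an optimal policy and so depends on Bellman optimality. We give a proof that only evaluates fixed policies. Given any deviation, find in each orbit the state from which it earns the most, and play throughout the orbit as it plays there. A one-line inequality shows that the agent loses nothing. The same inequality, read in both directions, shows that lifting preserves values, so the two halves of the usual argument become one. We recover the identities for state quotients, agent permutations, and their combination under the original hypotheses, without quoting any result on Markov decision processes.

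## 1 INTRODUCTION

The Nash gap of a policy is the most that one agent can gain by deviating alone. In a symmetric Markov game it is cheaper to search only among symmetric deviations, but such a search might miss the most profitable one. Anonymous (2026) proves that it never does. The main theorem of that paper equates the gap of a policy in the quotient game with the gap of its lift in the original game. Two companion theorems treat interchangeable agents and commuting symmetries. The proofs form the Markov decision process (MDP) faced by the deviating agent, run value iteration on it, and extract a symmetric greedy policy.

We show that there is no need to solve this MDP, or even to form it. To compare two maxima, it suffices to match each candidate on one side with a candidate at least as good on the other. An arbitrary deviation supplies its own match: we keep what it does at the most valuable state of each orbit and discard the rest. This proves the state-quotient theorem (Section 3.1) and the two theorems on shared policies (Sections 3.2 and 3.3). Allowing an error in one equality gives the extension to approximate symmetry (Section 4).

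The definitions and Theorems 1–3 are those of Anonymous (2026), with the same numbering. Our contribution is the proof, which for the main theorem takes two short paragraphs (Appendix A).

### 1.1 Related Work

**Proofs through optimal values.** That symmetry and exact aggregation preserve the optimal values of an MDP is classical (Zinkevich & Balch, 2001; Ravindran & Barto, 2001; Givan et al., 2003). For games, Anonymous (2026) argues by induction along value iteration, as do Evangelidis & Parker (2026) for zero-sum queries. The shortest versions we know replace the induction by a contraction estimate or by uniqueness of a fixed point (Hutter, 2014, Theorems 1–2; Zhang, 2026, Section 6; Yeung et al., 2026, Appendix A). Even with that shortcut, reaching Theorem 1 takes four steps:

1. Average out the opponents, and check that the resulting MDPs in the game and its quotient correspond.
2. Compare the policy-evaluation equations.
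3. Compare the optimality equations.
4. Invoke the theorem that the optimality equation has a solution, which dominates every policy's value and is attained by a stationary policy (Puterman, 1994, Chapter 6).

Our proof makes one comparison, about as long as step 2, and omits the other three steps. Its only tool, Eq. (3), is proved in Section 2 and is already an ingredient of the usual proof of step 4. This is the sense in which it is simpler.

**Proofs through visitation measures.** A policy can be replaced by a memoryless one with the same state–action frequencies (Derman & Strauch, 1966; Altman, 1999). Applied to orbits, this device would also avoid optimality. It requires visitation measures, their flow equation and its uniqueness, and a convention for unvisited orbits. The replacement policy depends on the initial distribution and is in general randomized. Selecting one state per orbit needs none of these objects, works for all initial states at once, and keeps deterministic deviations deterministic.

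**Switching among given policies.** The closest antecedent of our inequality is policy switching (Chang et al., 2004): following, at each state, whichever of several policies is worth most there does at least as well as each of them. Our construction amounts to switching among the relabeled copies of one deviation, and the monotonicity argument is the same. Dominating a given strategy by one that ignores irrelevant information goes back to Blackwell (1964). We add the observation that the switching inequality can be written directly between a game and its quotient, where it yields both value preservation and the bound on deviations. We know of no earlier proof of these identities along this route.

## 2 PRELIMINARIES

A finite discounted Markov game $M$ has agents $\mathcal N=\{1,\dots,N\}$, states $\mathcal S$, joint actions $\mathcal A=\prod_i\mathcal A^i$, a kernel $P$, rewards $r^i:\mathcal S\times\mathcal A\to[0,1]$, an arbitrary initial distribution $\mu$, and a discount $\gamma\in[0,1)$. A policy $\pi$ is a tuple of maps $\pi^i:\mathcal S\to\Delta(\mathcal A^i)$, where $\Delta$ denotes the probability simplex, and $\pi(a|s)=\prod_i\pi^i(a^i|s)$. We write $(\nu,\pi^{-i})$ for $\pi$ with its $i$th entry replaced by $\nu$. Composition of a policy with a map into its state space is taken entry by entry.

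Let $V^i_\pi(s):=\mathbb E_\pi[\sum_{t\ge0}\gamma^t r^i(s_t,a_t)\mid s_0=s]$, and let $V^i_\pi(\mu)$ be its mean under $\mu$. The Nash gap is the largest *gain* of a deviation:

$$\mathrm{NashGap}_M(\pi):=\max_{i\in\mathcal N}\ \max_{\nu:\mathcal S\to\Delta(\mathcal A^i)}\big\{V^i_{\nu,\pi^{-i}}(\mu)-V^i_\pi(\mu)\big\}.\tag{1}$$

For a fixed policy $\pi$ and a function $v:\mathcal S\to\mathbb R$, put

$$(T^i_\pi v)(s):=\sum_a\pi(a|s)\Big[r^i(s,a)+\gamma\sum_uP(u|s,a)\,v(u)\Big].\tag{2}$$

The map $T^i_\pi$ preserves pointwise inequalities, and conditioning on the first step gives $V^i_\pi=T^i_\pi V^i_\pi$. The iterate $(T^i_\pi)^nv$ is the expected discounted reward of the first $n$ steps plus $\gamma^n\mathbb E_\pi[v(s_n)]$, so it tends to $V^i_\pi$. Iterating an inequality therefore gives

$$v\le T^i_\pi v\ \Longrightarrow\ v\le V^i_\pi,\qquad\qquad v\ge T^i_\pi v\ \Longrightarrow\ v\ge V^i_\pi.\tag{3}$$

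## 3 SYMMETRY REDUCTIONS BY BEST REPRESENTATIVES

### 3.1 State Quotients

**Definition 1.** Suppose a finite group $G$ acts on $\mathcal S$ through bijections $L_g$. We call $M$ *$G$-state-symmetric* when, for all $g,s,u,a,i$,

$$P(L_g[u]\mid L_g[s],a)=P(u|s,a),\qquad r^i(L_g[s],a)=r^i(s,a).\tag{4}$$

Let $\overline{\mathcal S}$ be the set of orbits, and let $\rho:\mathcal S\to\overline{\mathcal S}$ send each state to its orbit.

**Definition 2.** The *quotient game* $\overline M$ keeps the agents, actions, and discount of $M$. Its state space is $\overline{\mathcal S}$ and, with $s$ any member of $\bar s$,

$$\overline P(\bar u\mid\bar s,a):=\sum_{u\in\bar u}P(u|s,a),\qquad \bar r^{\,i}(\bar s,a):=r^i(s,a),\qquad \bar\mu(\bar s):=\sum_{u\in\bar s}\mu(u).\tag{5}$$

The choice of $s$ does not matter: replace $s$ by $L_g[s]$, reindex the orbit $\bar u$ by $u\mapsto L_g[u]$, and apply Eq. (4). We write $\overline V$ and $\overline T$ for the values and the maps (2) of $\overline M$. The *lift* of a quotient policy $\bar\pi$ is $\bar\pi^\uparrow:=\bar\pi\circ\rho$.

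**Theorem 1** (Proof in Appendix A). *If $M$ is $G$-state-symmetric, then for every policy $\bar\pi$ of $\overline M$,*

$$\mathrm{NashGap}_M(\bar\pi^\uparrow)=\mathrm{NashGap}_{\overline M}(\bar\pi).\tag{6}$$

*Proof idea.* Take any policy $\pi$ of $M$, symmetric or not, and let $\iota$ pick from each orbit a state where $V^i_\pi$ is largest. Playing $\pi\circ\iota$ in the quotient is the same as playing $\pi$ in $M$ while being moved, before every step, to the best state of the current orbit. These moves can only help agent $i$, and moves to the worst state can only hurt. For a lifted policy both choices give the same quotient policy, so its value is preserved. If only the opponents play a lift, then $\pi\circ\iota$ is a unilateral deviation in the quotient worth at least as much as $\pi$.

The choice of representative is essential. Let one agent face two absorbing states $0$ and $1$, exchanged by $G$, with reward equal to its action $a\in\{0,1\}$. The policy $a=s$ earns $1/(1-\gamma)$ from state $1$. Averaging the policy over the orbit halves this value, and copying state $0$ destroys it. Copying the best state keeps it.

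### 3.2 Agent Permutations

Now take $\mathcal S=\mathcal C^N$ and $\mathcal A=\mathcal B^N$. A permutation $\sigma\in\mathrm S_N$ moves coordinates by $(\sigma\cdot s)^{\sigma(j)}=s^j$ and $(\sigma\cdot a)^{\sigma(j)}=a^j$.

**Definition 3.** We call $M$ *agent-permutation-symmetric* when, for all $\sigma,s,u,a,i$,

$$P(\sigma\cdot u\mid\sigma\cdot s,\sigma\cdot a)=P(u|s,a),\qquad r^{\sigma(i)}(\sigma\cdot s,\sigma\cdot a)=r^i(s,a).\tag{7}$$

We call $\pi$ *permutation invariant* when $\pi^{\sigma(i)}(\cdot\mid\sigma\cdot s)=\pi^i(\cdot\mid s)$ for all $\sigma,i,s$.

Let $\mathcal Z$ be the set of orbits of pairs $(i,s)$ under $\sigma\cdot(i,s)=(\sigma(i),\sigma\cdot s)$, and let $z^i(s)$ be the orbit of $(i,s)$. These are the *pointed orbits* of Anonymous (2026).

**Theorem 2** (Proof in Appendix B). *If $M$ is agent-permutation-symmetric and $\pi$ is permutation invariant, then*

$$\mathrm{NashGap}_M(\pi)=\max_{i\in\mathcal N}\ \max_{\chi:\mathcal Z\to\Delta(\mathcal B)}\big\{V^i_{\chi\circ z^i,\pi^{-i}}(\mu)-V^i_\pi(\mu)\big\}.\tag{8}$$

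*Proof idea.* On each level set of $z^i$, copy what the deviation does at its most valuable state. That state is obtained from the current one by a permutation fixing $i$. Such a permutation only reorders the sums in Eq. (2), so the comparison behind Theorem 1 applies again.

### 3.3 Commuting Symmetries

**Definition 4.** We say that $M$ has *commuting symmetries* when it satisfies Definitions 1 and 3 and $L_g[\sigma\cdot s]=\sigma\cdot L_g[s]$ for all $g,\sigma,s$. A policy is *jointly invariant* when it is permutation invariant and $\pi^i(\cdot\mid L_g[s])=\pi^i(\cdot\mid s)$ for all $g,i,s$.

The group $G\times\mathrm S_N$ then acts on pairs by $(g,\sigma)\cdot(i,s)=(\sigma(i),L_g[\sigma\cdot s])$. Let $\mathcal W$ be its set of orbits, and let $w^i(s)$ be the orbit of $(i,s)$.

**Theorem 3** (Proof in Appendix B). *If $M$ has commuting symmetries and $\pi$ is jointly invariant, then*

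$$\mathrm{NashGap}_M(\pi)=\max_{i\in\mathcal N}\ \max_{\chi:\mathcal W\to\Delta(\mathcal B)}\big\{V^i_{\chi\circ w^i,\pi^{-i}}(\mu)-V^i_\pi(\mu)\big\}.\tag{9}$$

Theorem 2 is the case of trivial $G$, so one proof serves both.

## 4 FROM EXACT TO APPROXIMATE SYMMETRY

The proof of Theorem 1 uses symmetry in a single equality, which may instead hold up to an error. Let $G$ act on the states of an arbitrary game $M$. Following Anonymous (2026, Appendix N), set

$$\epsilon_P:=\max_{g,s,a}\sum_u\big|P(L_g[u]\mid L_g[s],a)-P(u|s,a)\big|,\qquad \epsilon_r:=\max_{g,i,s,a}\big|r^i(L_g[s],a)-r^i(s,a)\big|.$$

Define $\overline M_G$ by averaging the kernel and rewards in Eq. (5) uniformly over $s\in\bar s$.

**Corollary 1** (Proof in Appendix C). *For every policy $\bar\pi$ of $\overline M_G$,*

$$\big|\mathrm{NashGap}_M(\bar\pi^\uparrow)-\mathrm{NashGap}_{\overline M_G}(\bar\pi)\big|\le\frac{2\epsilon_r}{1-\gamma}+\frac{\gamma\epsilon_P}{(1-\gamma)^2}.\tag{10}$$

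This recovers Theorem N.1 of that paper without an intermediate symmetrized game. The transition term is half the one stated there, a saving that comes from the standard centering of the value function.

## 5 CONCLUSION

Against symmetric opponents, every deviation is dominated at all states by a symmetric deviation assembled from its own action distributions. Proving this takes only the evaluation equation of a fixed policy and a maximum over each orbit. The three Nash-gap identities follow without constructing a best response.

---

The appendices give the complete proofs, using only the definitions and Section 2.

- **State quotients.** Appendix A proves Theorem 1.
- **Shared policies.** Appendix B proves Theorems 2 and 3.
- **Approximate symmetry.** Appendix C proves Corollary 1.

## A Proof of the State-Quotient Identity

**Lemma A.1** (Best and worst representatives). *Let $M$ be $G$-state-symmetric, $\pi$ any policy of $M$, and $i$ an agent. If $\iota:\overline{\mathcal S}\to\mathcal S$ picks a maximizer of $V^i_\pi$ in each orbit, then*

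$$V^i_\pi\le\overline V^i_{\pi\circ\iota}\circ\rho,\qquad\text{and hence}\qquad V^i_\pi(\mu)\le\overline V^i_{\pi\circ\iota}(\bar\mu).$$

*If $\iota$ picks minimizers, the reverse inequalities hold.*

*Proof.* Put $v:=V^i_\pi\circ\iota$, so that $V^i_\pi\le v\circ\rho$. Then

$$v=(T^i_\pi V^i_\pi)\circ\iota\ \le\ \big(T^i_\pi(v\circ\rho)\big)\circ\iota\ =\ \overline T^i_{\pi\circ\iota}\,v.\tag{11}$$

The last equality is Eq. (2) at $s=\iota(\bar s)$, with next states grouped by orbit as in Eq. (5). By Eq. (3) in $\overline M$, we get $v\le\overline V^i_{\pi\circ\iota}$, which gives the claim. For minimizers, reverse every inequality. ∎

*Proof of Theorem 1.* For any quotient policy $\bar\omega$, we have $\bar\omega^\uparrow\circ\iota=\bar\omega$ whichever representatives $\iota$ picks. The two halves of Lemma A.1 thus give $V^i_{\bar\omega^\uparrow}(\mu)=\overline V^i_{\bar\omega}(\bar\mu)$. So $\bar\pi$ and $\bar\pi^\uparrow$ have equal values, and every deviation from $\bar\pi$ lifts to a deviation from $\bar\pi^\uparrow$ with the same gain. Conversely, let $\nu$ be any deviation of agent $i$ in $M$, and apply the first half of the lemma to $\pi=(\nu,\bar\pi^{\uparrow,-i})$. Since $\pi\circ\iota=(\nu\circ\iota,\bar\pi^{-i})$, the deviation $\nu\circ\iota$ gains at least as much in $\overline M$ as $\nu$ does in $M$. The two gaps are therefore equal. ∎

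## B Proof of the Shared-Policy Identities

*Proof of Theorems 2 and 3.* It suffices to prove Theorem 3. Each $\chi\circ w^i$ is a deviation allowed in Eq. (1), which gives "$\ge$" in Eq. (9).

For the converse, fix an agent $i$ and a deviation $\nu$, and put $\omega:=(\nu,\pi^{-i})$ and $V:=V^i_\omega$. The map $w^i:\mathcal S\to\mathcal W$ is onto, because any agent label can be permuted to $i$. Let $\iota:\mathcal W\to\mathcal S$ pick a maximizer of $V$ in each level set of $w^i$, and define

$$\chi:=\nu\circ\iota,\qquad \omega':=(\chi\circ w^i,\pi^{-i}),\qquad v:=V\circ\iota\circ w^i\ \ge\ V.$$

Fix a state $s$. The pairs $(i,s)$ and $(i,\iota(w^i(s)))$ lie in one orbit. Hence $\iota(w^i(s))=h(s)$ for some bijection $h(u)=L_g[\sigma\cdot u]$ with $\sigma(i)=i$. This $h$ preserves $w^i$, so $V(h(u))\le v(u)$ for every $u$. Since $\sigma$ permutes the opponents among themselves, joint invariance of $\pi$ gives

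$$\omega(\sigma\cdot a\mid h(s))=\nu(a^i\mid h(s))\prod_{j\ne i}\pi^{\sigma(j)}(a^j\mid h(s))=\chi(a^i\mid w^i(s))\prod_{j\ne i}\pi^j(a^j|s)=\omega'(a|s).$$

Now write out $V=T^i_\omega V$ at $h(s)$, indexing actions as $\sigma\cdot a$ and next states as $h(u)$. By Eqs. (4) and (7),

$$v(s)=V(h(s))=\sum_a\omega'(a|s)\Big[r^i(s,a)+\gamma\sum_uP(u|s,a)\,V(h(u))\Big]\le(T^i_{\omega'}v)(s).$$

As $s$ was arbitrary, Eq. (3) yields $V\le v\le V^i_{\omega'}$. Averaging over $\mu$ shows that $\chi\circ w^i$ gains at least as much as $\nu$. ∎

## C Proof of the Approximate Bound

*Proof of Corollary 1.* Here bars refer to $\overline M_G$. Put

$$\delta:=\epsilon_r+\frac{\gamma\epsilon_P}{2(1-\gamma)},\qquad \eta:=\frac{\delta}{1-\gamma}.$$

Fix a joint action. Two states of one orbit have rewards within $\epsilon_r$. Their laws for the next orbit are within $\epsilon_P$ in $\ell_1$, because each $L_g$ permutes every orbit. By convexity, the same bounds hold between any representative and the orbit average.

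The function $v$ in Eq. (11) takes values in $[0,1/(1-\gamma)]$. Subtracting the midpoint of this interval shows that its means under two such laws differ by at most $\epsilon_P/(2(1-\gamma))$. The last equality in Eq. (11) therefore holds up to $\delta$, so $v\le\overline T^i_{\pi\circ\iota}v+\delta$. Equivalently,

$$v-\eta\le\overline T^i_{\pi\circ\iota}(v-\eta).$$

By Eq. (3), $v\le\overline V^i_{\pi\circ\iota}+\eta$. For minimizers, the same argument gives $v\ge\overline V^i_{\pi\circ\iota}-\eta$.

Both halves of Lemma A.1 thus hold up to $\eta$. In each direction, the proof of Theorem 1 now loses at most $\eta$ on the value of the deviation and $\eta$ on the value of $\bar\pi$. The gaps differ by at most $2\eta$, which is Eq. (10). ∎
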